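# Max-affine estimators are suboptimal for convex regression in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies bounded, Lipschitz convex regression on the $d$-dimensional cube when $d$ is at least of the order of the logarithm of the sample size $n$. For the uniform design and large $d$, we construct a regression function that no maximum of $e^{cd}$ affine functions, whatever their slopes, approximates better than a constant does, up to a universal factor. Yet polynomially many samples suffice to estimate the whole class to any fixed relative accuracy. Over all log-concave designs, with $d\ge C\ln n$ and the range and noise level normalized to be at most one, the minimax risk is proved to be of order $1/\ln^2 n$. A polynomial-time kernel estimator, whose output need not be convex, attains this rate, while every max-affine estimator with at most $n$ hyperplanes has worst-case risk $\Omega(1/\ln n)$. The same method yields convex sets whose approximation under the Gaussian measure, to a small constant accuracy, requires $e^{\Omega(d)}$ halfspaces.

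## 1 INTRODUCTION

Most estimators of a multivariate convex function return a *max-affine* function, the maximum of finitely many affine functions. This is true of the usual extension of the least squares estimator (Seijo and Sen, 2011) and of the partitioning methods of Magnani and Boyd (2009) and Hannah and Dunson (2013). Balázs, György and Szepesvári (2015) justified the representation: least squares over $\lceil n^{d/(d+4)}\rceil$ hyperplanes attains the minimax rate $n^{-4/(d+4)}$ up to a logarithmic factor, for each fixed $d$. Later work, also for fixed $d$, showed that ordinary convex least squares is suboptimal when $d\ge5$ (Kur et al., 2024) and gave a polynomial-time alternative (Kur and Putterman, 2022).

Once $d$ exceeds $\ln n$, however, $n^{-4/(d+4)}$ is a constant and these results say nothing. Balázs et al. worked to remove exponential factors in $d$ from their upper bounds, and observed that the dependence of their lower bound on $d$ is unknown. This leaves two questions for the regime $d\gtrsim\ln n$. What is the minimax risk, and do max-affine estimators attain it? We answer the first for the class of log-concave designs, and answer the second negatively.

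The negative answer rests on an inequality stating that a certain cubic polynomial is almost uncorrelated with every max-affine function having subexponentially many hyperplanes (Section 3). Adding a quadratic makes this cubic convex. The resulting target defeats $e^{cd}$ hyperplanes under the uniform design, however they are chosen and however much data is available (Section 4.1). The bound also covers sums of max-affine functions, such as the ensembles of Hannah and Dunson (2012), and the soft maxima of Hoburg et al. (2016). The regression problem itself needs only polynomially many samples at any fixed relative accuracy, so the representation costs an exponential factor (Section 4.2).

Section 4.3 determines the minimax risk over unknown log-concave designs for $d\ge C\ln n$. After normalization it is of order $1/\ln^2n$, while max-affine estimators with at most $n$ hyperplanes cannot improve on $1/\ln n$. The upper bound builds on a log-convexity theorem of Klartag and Putterman (2023), which Klartag and Lehec (2022) used for a different purpose. The closest statistical work is that of Bizeul and Klartag (2025), who treat Lipschitz regression under log-concave measures through their polynomial approximation rates, and that of Ferreira Pinto et al. (2025) on convex functions under the Gaussian measure. Our upper bound assumes only that the design is bounded and log-concave.

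Finally, Section 5 applies the same inequality to the Gaussian measure. There, De et al. (2026) and Nadimpalli (2026) proved that a supremum of linear functions can be approximated, to within $\epsilon$ times its mean, by a max-affine function whose size does not depend on $d$. Nadimpalli's bound is $\exp(O(1/\epsilon^2))$, and he showed it to be sharp when the slopes must come from the original family. We show that it remains sharp for arbitrary slopes. For convex sets, the best lower bound known to us is that $e^{\Omega(\sqrt d)}$ halfspaces may be needed for constant accuracy, which is tight for the ball (De et al., 2024, building on Nazarov, 2003). Gorodzha et al. (2026) noted that $e^{O(d)}$ always suffice. We close this gap by giving a set that needs $e^{\Omega(d)}$.

## 2 REGRESSION PROBLEMS

Throughout, $c,C,d_0$ denote positive universal constants whose values may change between statements. We write $|\cdot|$ for the Euclidean norm. For functions of a random vector $X$, we write $\langle f,g\rangle\doteq\mathbb E[f(X)g(X)]$, $\|f\|^2\doteq\langle f,f\rangle$ and $\operatorname{sd}(f)\doteq\|f-\mathbb Ef\|$.

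Let $\mathbb X\doteq[-1,1]^d$, $L>0$, $L_d\doteq2dL$ and
$$\mathcal C_{d,L}\doteq\big\{f:\mathbb X\to[-L_d,L_d]\ \big|\ f\text{ is convex},\ |f(x)-f(z)|\le L\|x-z\|_1\big\}.$$
On the interior of the cube this is the class of Balázs et al. (2015) with range bound $B=L_d$.

The data are $n$ independent copies of $(X,Y)$, where $X\in\mathbb X$ and
$$Y=f_*(X)+\xi,\qquad f_*\in\mathcal C_{d,L},\qquad\mathbb E[\xi|X]=0,\qquad\mathbb E[\xi^2|X]\le L_d^2 .$$
Let $\mathcal D_{\rm u}$ be the set of such distributions with $X$ uniform on $\mathbb X$. Let $\mathcal D_{\rm lc}\supseteq\mathcal D_{\rm u}$ be the set with $X$ *log-concave*, meaning that $X$ has a log-concave density on the affine hull of its support. The worst-case risk of an estimator $f_n$ and the minimax risk are
$$R_n(f_n,\mathcal D)\doteq\sup_{\mathcal D}\mathbb E\|f_n-f_*\|^2,\qquad R_n(\mathcal D)\doteq\inf_{f_n}R_n(f_n,\mathcal D).$$

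Given affine functions $a_j(x)=p_j^\top x+b_j$ and $t>0$, their *soft maximum* is $h_t\doteq t\ln\sum_je^{a_j/t}$. It converges uniformly to $\max_ja_j$ as $t\downarrow0$. With $q_j\doteq e^{(a_j-h_t)/t}$,
$$\nabla h_t=\sum_jq_jp_j,\qquad\nabla^2h_t=\frac1{2t}\sum_{j,k}q_jq_k(p_j-p_k)(p_j-p_k)^\top.\tag{1}$$
Let $\mathcal M^K$ be the set of finite sums of maxima and soft maxima that use at most $K$ affine functions in total. No bound is placed on slopes or intercepts.

We will use the Poincaré inequality $\operatorname{sd}(g)^2\le\mathbb E|\nabla g(X)|^2$, valid when $X$ is uniform on $\mathbb X$ or standard Gaussian. In particular, under the uniform design every $f\in\mathcal C_{d,L}$ is within $L\sqrt d$ of a constant.

## 3 A CORRELATION BOUND

For a symmetric tensor $T$ of order three, write $T(u,v,z)\doteq\sum_{i,j,k}T_{ijk}u_iv_jz_k$. The following fact about random tensors is standard (see, e.g., Tomioka and Suzuki, 2014).

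**Lemma 3.1.** *For every $d\ge6$ there is a symmetric tensor $T$, with $T_{ijk}\in\{-1,1\}$ for distinct $i,j,k$ and $T_{ijk}=0$ otherwise, such that $|T(u,v,z)|\le\tau\doteq20\sqrt d$ for all unit vectors $u,v,z$.*

*Proof.* Choose the entries with $i<j<k$ as independent random signs. For fixed unit vectors, $T(u,v,z)$ is a Rademacher sum whose squared coefficients add up to at most $6$. Hence $\mathbb P\{|T(u,v,z)|>10\sqrt d\}\le2e^{-100d/12}$. The sphere has a $1/6$-net with at most $13^d$ points, and $2\cdot13^{3d}e^{-100d/12}<1$. By trilinearity, the supremum over the sphere is at most twice the maximum over the net. □

Fix such a tensor, and put $G(x)\doteq T(x,x,x)$ and $\hat G\doteq G/\|G\|$. Then
$$\nabla G(x)=3T(x,x,\cdot),\qquad\nabla^2G(x)=6T(x,\cdot,\cdot).$$
For both distributions below, $\mathbb EG=0$ and $\|G\|^2=6d(d-1)(d-2)(\mathbb EX_1^2)^3$. Thus $\|G\|\ge d^{3/2}/3$ in the uniform case and $\|G\|\ge d^{3/2}$ in the Gaussian case.

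By (1), the curvature of a function in $\mathcal M^K$ is carried by at most $K^2$ fixed directions. At a typical point $x$, the quadratic form $\nabla^2G(x)$ is small in all of these directions at once. The next theorem turns this observation into a bound.

**Theorem 3.1.** *Let $d\ge6$ and let $X$ be uniform on $\mathbb X$ or standard Gaussian. Suppose that $g\in C^2(\mathbb R^d)$ has a bounded Hessian of the form*
$$\nabla^2g(x)=\sum_{l=1}^N\alpha_l(x)\,u_lu_l^\top,\qquad\sum_{l=1}^N\max\{-\alpha_l(x),0\}\le\kappa,$$
*where $u_1,\dots,u_N$ are fixed unit vectors. Then*
$$|\langle g,\hat G\rangle|\le C\sqrt{\frac{\ln(Nd)}d}\,\Big(\operatorname{sd}(g)+\frac\kappa{\sqrt d}\Big).$$

*Proof.* See Appendix A.1. □

**Corollary 3.1.** *For $d\ge6$, either of these distributions and all $h\in\mathcal M^K$,*
$$|\langle h,\hat G\rangle|\le C\sqrt{\ln(Kd)/d}\;\operatorname{sd}(h).$$

*Proof.* For sums of soft maxima, apply Theorem 3.1 with $N\le K^2$ and $\kappa=0$, using (1). The general case follows by uniform approximation. □

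The parameter $\kappa$ will be needed only in Section 5.

## 4 CONVEX REGRESSION

### 4.1 An approximation lower bound

**Theorem 4.1.** *Let $d\ge d_0$ and let $X$ be uniform on $\mathbb X$. There is an $f_*\in\mathcal C_{d,L}$ such that*
$$\|f_*-h\|\ge cL\sqrt d\qquad\text{for all }h\in\mathcal M^K\text{ with }K\le e^{cd}.$$

*Proof.* We first make $G$ convex. Let $\theta\doteq1/(12\tau\sqrt d)=1/(240d)$ and $f_0(y)\doteq|y|^2+\theta G(y)$. On the ball $\{|y|\le2\sqrt d\}$, Lemma 3.1 gives $I\preceq\nabla^2f_0\preceq3I$. Since $G$ is odd,
$$\langle f_0,\hat G\rangle=\theta\|G\|\ge\sqrt d/720.\tag{2}$$

Next we bound the partial derivatives without losing this correlation. For a constant $M>2$ to be chosen, define
$$f(x)\doteq\min_{|y|\le2\sqrt d}\big\{f_0(y)+M\|x-y\|_1\big\},\qquad x\in\mathbb R^d.$$
This function is convex and $M$-Lipschitz with respect to $\|\cdot\|_1$. Fix $x\in\mathbb X$, let $y$ be the minimizer, and define $r\in\mathbb R^d$ by
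$$r_i\doteq\big(|\partial_if_0(x)|-M\big)_+\le\big(\theta|\partial_iG(x)|-(M-2)\big)_+.$$
Then $|r|\le\theta|\nabla G(x)|\le3\theta\tau d=\sqrt d/4$. By strong convexity,
$$f_0(x)\ge f_0(y)+M\|y-x\|_1\ge f_0(x)-|r|\,|y-x|+|y-x|^2/2.$$
Hence $|y-x|\le2|r|$, and $y$ lies in the interior of the ball. For small $v$ we therefore have $f(x+v)\le f_0(y+v)+M\|x-y\|_1$, with equality at $v=0$. As $f$ is convex, this forces $\nabla f(x)=\nabla f_0(y)$, so
$$|\nabla f(x)-\nabla f_0(x)|\le3|y-x|\le6|r|.$$

The polynomial $\partial_iG$ is multilinear of degree two and $\mathbb E(\partial_iG)^2\le2d^2$. Bonami's lemma (O'Donnell, 2014, Chapter 9) gives $\mathbb E(\partial_iG)^4\le81(2d^2)^2$. Since $(a-b)_+\le a^2/(4b)$ for $b>0$, we get $\mathbb Er_i^2\le C/(M-2)^2$. The Poincaré inequality then yields $\operatorname{sd}(f-f_0)\le C\sqrt d/(M-2)$. Fix a universal $M$ for which this is at most $\sqrt d/1440$. Together with (2),
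$$\langle f,\hat G\rangle\ge\sqrt d/1440,\qquad\operatorname{sd}(f)\le M\sqrt d.$$

Now suppose that $h\in\mathcal M^K$ and $\|f-h\|\le\sqrt d/2880$. Then $\langle h,\hat G\rangle\ge\sqrt d/2880$ and $\operatorname{sd}(h)\le(M+1)\sqrt d$. Corollary 3.1 implies $\ln(Kd)\ge c'd$ for a universal $c'>0$, which is impossible if $K\le e^{c'd/2}$ and $d$ is large. Finally, take $f_*\doteq(L/M)(f-f(0))\in\mathcal C_{d,L}$. □

### 4.2 The uniform design

Recall that $dL^2$ bounds the squared error of the best constant. We compare estimators on this scale.

**Corollary 4.1.** *Let $d\ge d_0$.*

*(a) If $f_n$ takes values in $\mathcal M^K$ with $K\le e^{cd}$, then $R_n(f_n,\mathcal D_{\rm u})\ge c\,dL^2$ for every $n$.*

*(b) If $\epsilon\in(0,1)$ and $n\ge12\epsilon^{-2}(d+1)^{1+1/\epsilon^2}$, then some estimator with values in $\mathcal C_{d,L}$ satisfies $R_n(f_n,\mathcal D_{\rm u})\le\epsilon^2dL^2$.*

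*Proof.* Part (a) follows from Theorem 4.1. Part (b) is the classical orthogonal series argument. Let $f_\nu$ be the coefficients of $f_*$ in the orthonormal product Legendre basis, and let $k\doteq\lfloor1/\epsilon^2\rfloor$. Legendre's equation gives
$$2(k+1)\sum_{\|\nu\|_1>k}f_\nu^2\le\sum_\nu f_\nu^2\sum_i\nu_i(\nu_i+1)=\mathbb E\sum_i(1-X_i^2)(\partial_if_*)^2\le\tfrac23dL^2.$$
Estimate the remaining coefficients, at most $(d+1)^k$ in number, by sample means. Each has variance at most $2L_d^2/n$, so the risk is at most $\epsilon^2dL^2/3+8d^2L^2(d+1)^k/n\le\epsilon^2dL^2$. Projecting onto the closed convex set $\mathcal C_{d,L}$ does not increase the error. □

The estimator of Balázs et al. (2015), like the usual max-affine least squares estimator, has at most $n+1$ hyperplanes, even after truncation from below. To reach a small fixed relative accuracy, both therefore need $e^{\Omega(d)}$ samples, where $d^{O(1)}$ are enough.

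### 4.3 The minimax rate for log-concave designs

**Theorem 4.2.** *Let $n,K\ge2$.*

*(a) For every $d$, the kernel estimator (3) below satisfies $R_n(f_n,\mathcal D_{\rm lc})\le CL_d^2/\ln^2n$.*

*(b) If $d\ge C\ln n$, then $R_n(\mathcal D_{\rm lc})\ge cL_d^2/\ln^2n$.*

*(c) If $d\ge C\ln K$ and $f_n$ takes values in $\mathcal M^K$, then $R_n(f_n,\mathcal D_{\rm lc})\ge cL_d^2/\ln K$.*

So, uniformly in the dimension, accuracy $\epsilon L_d$ takes $\exp(\Theta(1/\epsilon))$ samples, but it takes $\exp(\Omega(1/\epsilon^2))$ hyperplanes.

The upper bound rests on an approximation result that does not use the convexity of the target. Let $\mathcal H_\lambda$ be the reproducing kernel Hilbert space of the kernel $e^{2\lambda x^\top z}$.

**Lemma 4.1.** *Let $X$ be log-concave with $|X|\le1$. On the support of $X$, let $f$ be $1$-Lipschitz for the Euclidean norm and satisfy $|f|\le2$. For every $\lambda>0$ there is a $g\in\mathcal H_\lambda$ with*
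$$\|f-g\|\le5/\lambda,\qquad\|g\|_{\mathcal H_\lambda}\le\varrho\doteq2e^{9\lambda/4}.$$

*Proof.* See Appendix A.2. □

*Proof of Theorem 4.2(a).* Divide the covariates by $\sqrt d$ and the responses by $dL$. Then $f_*$ meets the conditions of Lemma 4.1 and $\mathbb EY^2\le8$. Let $P_n$ and $P$ denote the empirical and the true expectation. Set $\lambda\doteq(\ln n)/26$ and
$$f_n\in\operatorname*{argmin}_{\|g\|_{\mathcal H_\lambda}\le\varrho}P_n\ell_g,\qquad\ell_g(x,y)\doteq g(x)^2-2yg(x).\tag{3}$$
The feature map $\Phi$ of $\mathcal H_\lambda$ satisfies $\|\Phi(X)\|_{\mathcal H_\lambda}\le e^\lambda$. The loss $\ell_g$ is a linear function of the Hilbert space valued variables $\Phi(X)\otimes\Phi(X)$ and $Y\Phi(X)$. Bounding the variances of their sample means gives
$$\mathbb E\sup_{\|g\|_{\mathcal H_\lambda}\le\varrho}|(P_n-P)\ell_g|\le\frac{\varrho^2e^{2\lambda}+2\sqrt8\,\varrho e^\lambda}{\sqrt n}\le\frac{Ce^{13\lambda/2}}{\sqrt n}=Cn^{-1/4}.$$
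Since $P\ell_g=\|g-f_*\|^2-\|f_*\|^2$, Lemma 4.1 gives
$$\mathbb E\|f_n-f_*\|^2\le25/\lambda^2+Cn^{-1/4}\le C/\ln^2n.$$
Undoing the scaling proves the claim. □

The estimator (3) does not use the design distribution. By the representer theorem it is a least squares problem in $n$ variables with one ellipsoidal constraint, so it can be computed to any inverse polynomial tolerance in time polynomial in $n$ and $d$.

For the lower bound we first work in dimension of order $\ln n$.

**Lemma 4.2.** *If $d\ge128\ln(20n)$, then $R_n(\mathcal D_{\rm u})\ge L^2/20$.*

*Proof.* Take $L=1$ and any fixed noise independent of $X$, possibly zero. We use Assouad's method. Let $\Gamma_s$, $s\in\{-1,1\}^d$, be real numbers. For $v=(v_s)$ with $v_s\in\{0,1\}$, put
$$f_v(x)\doteq\max_s\{s^\top x+\Gamma_s+v_s\}-\max_s\Gamma_s.$$
Then $|f_v|\le d+1$, so $f_v\in\mathcal C_{d,1}$. Define
$$b_s(x)\doteq s^\top x+\Gamma_s-\max_{s'\ne s}\{s'^\top x+\Gamma_{s'}\},$$
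$$A_s\doteq\{b_s\ge1,\ s^\top x\ge d/8\},\qquad A_s'\doteq\{b_s>-1\}.$$
The sets $A_s$ are disjoint. On $A_s$, the function $f_v-v_s$ does not depend on $v$. Outside $A_s'$, the function $f_v$ does not depend on $v_s$.

Draw $v$ uniformly, and let $\mu$ be the law of $X$. If no covariate falls in $A_s'$, then $v_s$ is independent of the data, and the expected squared error at each point of $A_s$ is at least $1/4$. Hoeffding's inequality gives $\mu(A_s)\le e^{-d/128}\le1/(20n)$. Hence
$$4R_n(\mathcal D_{\rm u})\ge\sum_s\mu(A_s)\big(1-n\mu(A_s')\big)\ge\sum_s\mu(A_s)-\frac1{20}\sum_s\mu(A_s').\tag{4}$$

Now let the $\Gamma_s$ be independent standard Gumbel variables, and put $q_s(x)\doteq e^{s^\top x}/\sum_{s'}e^{s'^\top x}$. The Gumbel-max identity gives
$$\mathbb P\{b_s(x)\ge t\}=\frac{q_se^{-t}}{q_se^{-t}+1-q_s}.$$
This is at least $q_s/e$ for $t=1$ and at most $eq_s$ for $t=-1$. Therefore
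$$\mathbb E\sum_s\mu(A_s')\le e,\qquad\mathbb E\sum_s\mu(A_s)\ge e^{-1}\,\mathbb P\{S^\top X\ge d/8\},$$
where $S$ has law $q(X)$ given $X$. The variables $S_iX_i\in[-1,1]$ are independent, with mean $\mathbb E[X_1\tanh X_1]\ge\tanh(1)/3>1/4$. By Hoeffding's inequality the last probability is at least $1-e^{-d/128}\ge0.95$. The expectation of the right side of (4) is thus at least $0.95/e-e/20>1/5$. □

*Proof of Theorem 4.2(b) and (c).* Let $m\le d$ and $r\doteq\lfloor d/m\rfloor\ge d/(2m)$. Let $U$ be uniform on $[-1,1]^m$. Form $X$ by repeating each coordinate of $U$ exactly $r$ times and padding with zeros. Then $X$ is log-concave.

A function in $\mathcal C_{m,rL}$, applied to the $m$ block averages of $x$, belongs to $\mathcal C_{d,L}$. Moreover, a member of $\mathcal M^K$ remains in $\mathcal M^K$ when viewed as a function of $U$. So lower bounds for the uniform design in dimension $m$, with Lipschitz constant $rL$, apply to $\mathcal D_{\rm lc}$.

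For (b), take $m=\lceil128\ln(20n)\rceil$. Lemma 4.2 gives the bound $r^2L^2/20\ge cL_d^2/m^2$. For (c), take $m=\lceil C'\ln K\rceil$ with a universal $C'$ large enough for Theorem 4.1 to apply. This gives the bound $c\,mr^2L^2\ge cL_d^2/m$. □

## 5 APPROXIMATION UNDER THE GAUSSIAN MEASURE

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. Here the lower bound holds even for approximation in probability, which allows us to pass from functions to sets.

**Theorem 5.1.** *There is a universal $\eta>0$ such that the following hold for $d\ge d_0$ and $K\le e^{cd}$.*

*(a) The function $f(x)\doteq|x|+G(x)/(8\tau|x|^2)$, with $f(0)\doteq0$, is convex, positively homogeneous and $9/8$-Lipschitz. Every maximum $h$ of $K$ affine functions satisfies $\gamma_d\{|f-h|>\eta\}>\eta$.*

*(b) There is a convex set $\mathcal A\subset\mathbb R^{d+1}$ such that $\gamma_{d+1}(\mathcal A\triangle\mathcal P)\ge c$ for every intersection $\mathcal P$ of $K$ halfspaces.*

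*Proof.* See Appendix A.3. □

The function in (a) is a supremum of linear functions, and $\mathbb Ef=\mathbb E|X|\le\sqrt d$. Taking $\epsilon=\eta^2/\sqrt d$, an $L_1$ or $L_2$ error of $\epsilon\,\mathbb Ef$ requires $\exp(\Omega(1/\epsilon^2))$ affine functions, whatever their slopes. This matches the upper bound of Nadimpalli (2026, Theorem 1). Part (b) matches the bound $e^{O(d)}$ of Gorodzha et al. (2026) up to the constant in the exponent.

## 6 CONCLUSIONS

Max-affine estimators are near-optimal in each fixed dimension, but this does not persist when the dimension is large. Under the uniform design they need exponentially many hyperplanes for a task that takes polynomially many samples. Under log-concave designs with $d\ge C\ln n$, those with at most $n$ hyperplanes attain at best the square root of the normalized minimax risk $1/\ln^2n$.

Several questions remain. We have not determined the dependence of the minimax risk on $d$ when $d=o(\ln n)$. We do not know whether an estimator with convex output attains the rate $1/\ln^2n$ when the design is unknown. Our method also does not cover deep compositions of maxima and positive sums, whose curvature can use exponentially many directions.

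## A Appendix

### A.1 Proof of Theorem 3.1

Put $w_i\doteq(1-x_i^2)/2$ in the uniform case, where we work on the open cube, and $w_i\doteq1$ in the Gaussian case. In both cases $\mathbb E[X_i\varphi]=\mathbb E[w_i\partial_i\varphi]$ for smooth $\varphi$ of moderate growth. Define
$$W\doteq\operatorname{diag}(w_i),\qquad D_i\doteq w_i\partial_i,\qquad\Delta_wg\doteq\sum_iw_i^2\partial_{ii}g,$$
$$z_l(x)\doteq Wu_l/|Wu_l|,\qquad\rho_l(x)\doteq T(z_l,z_l,x)/\tau.$$

**Reduction to the directions $u_l$.** Since $T$ vanishes on repeated indices, two integrations by parts give
$$\langle g,G\rangle=\mathbb E\sum_{i,j,k}T_{ijk}w_iw_jX_k\,\partial_{ij}g=\tau\,\mathbb E\sum_l\alpha_l|Wu_l|^2\rho_l.$$
We also have $\sum_l\alpha_l|Wu_l|^2=\Delta_wg$ and $|Wu_l|\le1$, so $\sum_l|\alpha_l||Wu_l|^2\le\Delta_wg+2\kappa$. Set
$$s\doteq\sqrt{32\ln(Nd)},\qquad\beta\doteq s/4\ge1,\qquad\chi_l^\pm\doteq e^{\beta(\pm\rho_l-s)},\qquad\chi\doteq\sum_{l,\pm}\chi_l^\pm.$$
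Then $\max_l|\rho_l|\le s+\chi$, and therefore
$$|\langle g,G\rangle|\le\tau\,\mathbb E\big[(s+\chi)(\Delta_wg+2\kappa)\big].\tag{5}$$

**Size of $\chi$.** Condition on $|X_1|,\dots,|X_d|$. This fixes $z_l$, and $\rho_l=v^\top X$ for a fixed vector $v$ with $|v|\le1$. In the uniform case, averaging over the signs gives $\mathbb Ee^{t\rho_l}\le e^{t^2/2}$. In the Gaussian case $v$ is deterministic and the same bound holds. Hence
$$\big(\mathbb E(\chi_l^\pm)^4\big)^{1/4}\le e^{2\beta^2-\beta s}=(Nd)^{-4},\qquad\mathbb E\chi\le1.\tag{6}$$

**Moving the derivatives off $g$.** For $\varphi=1$ and $\varphi=\chi_l^\pm$ we claim that $\mathbb E[\varphi\,\Delta_wg]=\langle g-\mathbb Eg,\Delta_w^*\varphi\rangle$, where
$$\Delta_w^*\varphi\doteq\begin{cases}\sum_i\big[(3x_i^2-1)\varphi-3x_iD_i\varphi+D_i^2\varphi\big]&\text{(uniform)},\\[2pt]\sum_i\big[(x_i^2-1)\varphi-2x_iD_i\varphi+D_i^2\varphi\big]&\text{(Gaussian)}.\end{cases}$$
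The Gaussian formula is the usual integration by parts. In the uniform case the $i$-th summand equals $\partial_{ii}(w_i^2\varphi)$. The boundary terms involve $w_i^2\varphi$ and $\partial_i(w_i^2\varphi)=w_i(D_i\varphi-2x_i\varphi)$. They vanish provided that $\varphi$ and $D_i\varphi$ are bounded, which follows from the next estimates.

In the uniform case, write $z=z_l$ and let $z^{(i)}$ be its $i$-th coordinate. From $D_iw_i=-x_iw_i$ we get
$$D_iz=-x_iz^{(i)}\big(e_i-z^{(i)}z\big),$$
so $|D_iz|\le1$ and $|D_i^2z|\le4$. As $|x|\le\sqrt d$, Lemma 3.1 shows that $|\rho_l|$, $|D_i\rho_l|$ and $|D_i^2\rho_l|$ are at most $C\sqrt d$. In the Gaussian case $|D_i\rho_l|\le1$ and $D_i^2\rho_l=0$. In both cases,
$$|\Delta_w^*\chi_l^\pm|\le C\beta^2d\sum_i(1+x_i^2)\,\chi_l^\pm.$$
By Hölder's inequality and (6), $\|\Delta_w^*\chi\|\le CN\beta^2d^2(Nd)^{-4}\le C$. The function $\Delta_w^*1$ is a sum of $d$ independent centered variables of variance at most $2$, so $\|\Delta_w^*1\|\le\sqrt{2d}$.

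Substituting these bounds into (5) gives
$$|\langle g,G\rangle|\le\tau\big[(s\sqrt{2d}+C)\operatorname{sd}(g)+2\kappa(s+1)\big].$$
Dividing by $\|G\|\ge d^{3/2}/3$ proves the theorem. □

### A.2 Proof of Lemma 4.1

Let $(B_s)$ be a standard Brownian motion independent of $X$, and put $Z_s\doteq X+B_s$. For square integrable $\varphi$, define
$$Q_s\varphi\doteq\mathbb E[\varphi(X)|Z_s],\qquad V_\varphi(s)\doteq\mathbb E(Q_s\varphi)^2,\qquad V_\varphi(0)=\|\varphi\|^2.$$
We use two known facts about log-concave $X$.

(i) *The function $\ln V_\varphi$ is convex on $[0,\infty)$ for nonzero $\varphi$ in the Sobolev space $H^1$ of the law of $X$* (Klartag and Putterman, 2023). Since $Q_s$ is a contraction, the consequence $V_\varphi(s)\le V_\varphi(0)^{1-s/t}V_\varphi(t)^{s/t}$ for $0<s<t$ extends by density to all square integrable $\varphi$.

(ii) *If $f$ is $1$-Lipschitz, then $\operatorname{Var}(f(X)|Z_s)\le s$.* This is the inequality of Brascamp and Lieb (1976), applied to the conditional law, which is $1/s$-strongly log-concave.

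If $X$ lies in a proper affine subspace, both facts are applied within it. The orthogonal component of $B_s$ carries no information about $X$.

**A dual inequality.** Let $t\doteq1/\lambda$. We show that for all $\varphi$,
$$\langle\varphi,f\rangle\le\frac5\lambda\|\varphi\|+2e^\lambda\sqrt{V_\varphi(t)}.\tag{7}$$
Assume $\|\varphi\|=1$. If $V_\varphi(t)>e^{-2\lambda}$, then (7) follows from $\|f\|\le2$.

Otherwise let $s_j\doteq2^{-j}t$ and $a_j\doteq2^{-j}\lambda$ for $j\ge0$. By the Markov property, $(Q_{s_j}\varphi)_j$ and $(Q_{s_j}f)_j$ are martingales for the filtration $\sigma(Z_{s_0},\dots,Z_{s_j})$. They converge in $L_2$ to $\varphi(X)$ and $f(X)$. Facts (i) and (ii) bound their increments:
$$\mathbb E(Q_{s_{j+1}}\varphi-Q_{s_j}\varphi)^2\le V_\varphi(s_{j+1})\le e^{-a_j},\qquad\mathbb E(Q_{s_{j+1}}f-Q_{s_j}f)^2\le s_j=a_j/\lambda^2.$$
By orthogonality of the increments and the Cauchy–Schwarz inequality,
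$$\langle\varphi,f\rangle\le2\sqrt{V_\varphi(t)}+\frac1\lambda\sum_{j\ge0}\sqrt{a_j}\,e^{-a_j/2}.$$
The summand is unimodal in $j$. Comparison with an integral bounds the sum by $e^{-1/2}+\sqrt{2\pi}/\ln2<5$, which proves (7).

**From the dual inequality to an approximant.** The adjoint of $Q_t$ maps $\psi$ to the function $x\mapsto\mathbb E\psi(x+B_t)$. The set
$$\big\{Q_t^*\psi+r\ \big|\ \mathbb E\psi(Z_t)^2\le4e^{2\lambda},\ \|r\|\le5/\lambda\big\}$$
is convex and weakly compact, and its support function is the right side of (7). By the separation theorem it contains $f$. So there is a $g=Q_t^*\psi$ with $\|f-g\|\le5/\lambda$ and $\mathbb E\psi(Z_t)^2\le4e^{2\lambda}$.

**The norm of $g$.** Let $m\doteq\mathbb EX$ and $\nu\doteq\mathcal N(m,tI)$. The density of $\mathcal N(x,tI)$ with respect to $\nu$ is
$$\Psi_x(y)=\exp\big(\lambda(y-m)^\top(x-m)-\lambda|x-m|^2/2\big).$$
By Jensen's inequality and $\mathbb E|X-m|^2\le1$, the density $\mathbb E\Psi_X(y)$ of $Z_t$ with respect to $\nu$ is at least $e^{-\lambda/2}$. Hence $\|\psi\|_{L_2(\nu)}\le2e^{5\lambda/4}$. As $g(x)=\int\psi\Psi_x\,d\nu$, the function $g$ has norm at most $2e^{5\lambda/4}$ in the space with reproducing kernel
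$$\int\Psi_x\Psi_z\,d\nu=e^{\lambda|m|^2}\,e^{-\lambda m^\top x}e^{-\lambda m^\top z}\,e^{\lambda x^\top z}.$$

In the space with kernel $e^{\lambda x^\top z}$, the function $e^{-\lambda m^\top x}$ has squared norm $e^{\lambda|m|^2}\le e^\lambda$. Thus $e^{-\lambda m^\top x}e^{-\lambda m^\top z}\preceq e^\lambda e^{\lambda x^\top z}$ in the order of positive semidefinite kernels. By the Schur product theorem, the displayed kernel is dominated by $e^{2\lambda}e^{2\lambda x^\top z}$. Domination of kernels by a factor $e^{2\lambda}$ gives an inclusion of their spaces with norm at most $e^\lambda$ (Aronszajn, 1950). So $\|g\|_{\mathcal H_\lambda}\le2e^{9\lambda/4}$. □

### A.3 Proof of Theorem 5.1

**Properties of $f$.** The function $f$ is positively homogeneous, so its Hessian at $x\ne0$ annihilates $x$. For orthogonal unit vectors $x$ and $v$,
$$v^\top\nabla^2f(x)v=1+\frac{6T(x,v,v)-2T(x,x,x)}{8\tau}\ge0.$$
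Hence $f$ is convex on lines avoiding the origin, and on all lines by continuity. It follows that $f(x)-f(z)\le f(x-z)\le\frac98|x-z|$.

Put $\bar f\doteq f-\mathbb Ef$. Then $\|\bar f\|^2\le2$, and $\bar f$ is subgaussian with a universal constant by Gaussian concentration. Since $G$ is odd and homogeneous of degree three, and $\mathbb E|X|^6=(d+4)\mathbb E|X|^4$,
$$\langle\bar f,\hat G\rangle=\frac{\|G\|}{8\tau(d+4)}\ge b\doteq\frac1{320}.$$
Choose $\psi\in C^2(\mathbb R)$ equal to the identity on $[-A,A]$, with $0\le\psi'\le1$, $|\psi''|\le1$ and $|\psi|\le A+2$. Here $A$ is a universal constant large enough that $\|\bar f-\psi(\bar f)\|\le b/4$. Then fix a universal $\eta\in(0,1/20)$ with
$$\eta^2+80(A+2)^2\eta\le(b/4)^2.$$

**Proof of (a).** Suppose that a maximum $h$ of $K$ affine functions satisfies $\gamma_d\{|h-\bar f|>\eta\}\le\eta$. We first discard its steep hyperplanes.

Let $A'\doteq1+\eta^{-1/2}$ and $R\doteq d^{1/4}\eta^{-3/2}$. By Chebyshev's inequality, $\gamma_d\{|h|>A'\}\le3\eta$. Every convex set in $\mathbb R^d$ has Gaussian surface area at most $4d^{1/4}$ (Ball, 1993). Applying this to the sublevel sets of $h$, the coarea formula gives
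$$\mathbb E\big[|\nabla h|\,\mathbf 1\{|h|\le A'\}\big]\le8A'd^{1/4}.$$
By Markov's inequality, $\gamma_d\{|\nabla h|>R\}\le3\eta+16\eta<1$.

Let $\tilde h$ be the maximum of those affine pieces of $h$ whose slopes have norm at most $R$. Then $\tilde h=h$ with probability at least $1-19\eta$, so $\gamma_d\{|\tilde h-\bar f|>\eta\}\le20\eta$. The choice of $\eta$ gives $\|\psi(\tilde h)-\psi(\bar f)\|\le b/4$, and therefore
$$\langle\psi(\tilde h),\hat G\rangle\ge b/2.\tag{8}$$

Let $h_t$ be the soft maximum of the retained pieces, and let $g\doteq\psi(h_t)$. By (1),
$$\nabla^2g=\psi'(h_t)\nabla^2h_t+\psi''(h_t)\Big[\sum_jq_jp_jp_j^\top-\frac12\sum_{j,k}q_jq_k(p_j-p_k)(p_j-p_k)^\top\Big].$$
The first term has nonnegative coefficients, and each of the two sums in brackets, the second with its factor $1/2$, has trace at most $R^2$. So Theorem 3.1 applies with $N\le2K^2$ and $\kappa=2R^2=2\sqrt d\,\eta^{-3}$. Letting $t\downarrow0$ and using (8),
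$$b/2\le C\sqrt{\ln(2K^2d)/d}\;\big(A+2+2\eta^{-3}\big).$$
This is impossible for $K\le e^{cd}$ and $d\ge d_0$, which proves (a).

**Proof of (b).** Let $\mathcal A\doteq\{(x,y):y\ge\bar f(x)\}$. Those halfspaces of $\mathcal P$ that bound $y$ from below define a max-affine function $h$, with $h\equiv-\infty$ if there are none. By (a), $\gamma_d\{|h-\bar f|>\eta\}>\eta$. By Chebyshev's inequality, the set
$$E\doteq\big\{x:\ |h(x)-\bar f(x)|>\eta,\ |\bar f(x)|\le2/\sqrt\eta\big\}$$
has measure at least $\eta/2$.

Fix $x\in E$. The section $\{y:(x,y)\in\mathcal P\}$ is either empty or an interval with left endpoint $h(x)$. If it meets $[\bar f(x),\bar f(x)+\eta]$, then $h(x)<\bar f(x)-\eta$, so it contains $[\bar f(x)-\eta,\bar f(x))$. Otherwise it misses $[\bar f(x),\bar f(x)+\eta]$ altogether.

In both cases the sections of $\mathcal A$ and $\mathcal P$ differ on an interval of length $\eta$ within distance $1+2/\sqrt\eta$ of the origin. The Gaussian measure of such an interval is at least a universal constant. Integrating over $x\in E$ proves (b). □
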